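\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{physics}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage[english]{babel}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\title{A short proof that squashed entanglement\\ has no cardinality bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\maketitle
\begin{abstract}
Squashed entanglement is half the infimum of the conditional mutual information $I(A:B\mid E)$ over the extensions of a bipartite state. Ahmed and Smith showed that for a partially dephased Bell pair, with coherence $0<c<1$, no finite dimensional $E$ attains this infimum: dimension $3D+2$ always does strictly better than dimension $D$. We give a shorter proof, which shows for the same states that dimension $D+1$ already does strictly better. We perturb a purification of the given extension directly, in one of two ways, according to whether the local supports of its two branches intersect. The symmetrization step and the trace inequality of the original proof are not needed, and neither is strong subadditivity.
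\end{abstract}

\section{Preliminaries}
The \textit{conditional mutual information} (CMI) of a state on $ABE$ is
\begin{align}
    I(A:B\mid E) = S(AE)+S(BE)-S(ABE)-S(E).
\end{align}
In a pure state $\ket{\omega}_{ABEF}$, complementary subsystems have equal entropies. This gives the familiar duality
\begin{align}\label{eq:J}
    I(A:B\mid E)_\omega = S(AE)_\omega+S(AF)_\omega-S(E)_\omega-S(F)_\omega = I(A:B\mid F)_\omega ,
\end{align}
and we write $J(\omega)$ for this common value.

The \textit{squashed entanglement} $E_{\text{sq}}(\rho_{AB})$ is the infimum of $\frac12 I(A:B\mid E)$ over all extensions of $\rho_{AB}$. It is known to be additive~\cite{CW}, continuous~\cite{AF} and faithful~\cite{BCY}. Restricting the size of the conditioning system gives the nonincreasing sequence of upper bounds
\begin{align}
    E_D(\rho_{AB}) = \inf\left\{\tfrac12 I(A:B\mid E)_\omega \;:\; \Tr_E\omega_{ABE}=\rho_{AB},\ \dim E\le D\right\}.
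\end{align}
Whether some finite $D$ always suffices was a long-standing question~\cite{BG}. Ahmed and Smith~\cite{AS} answered it negatively by proving that $E_{3D+2}<E_D$ for every partially dephased Bell pair and every $D$. Their theorem has since been applied to the quantum information bottleneck~\cite{WCDHW}.

The proof in~\cite{AS}, the only one we know of, first replaces the extension by a symmetrized one, built from a direct sum of matrix square roots. It shows that this preserves the CMI and, by a trace inequality, does not lower the coherence. It then treats three cases. We keep the example of~\cite{AS} and two of its ideas: mixing into the kernel of the extension (Case~3 there), and gaining coherence from a small new Schmidt component and trading it for CMI (Case~2 there). What is new is a dichotomy on supports under which one of these ideas always applies to the original extension. This removes the symmetrization, the trace inequality and one of the cases, and it improves $3D+2$ to $D+1$.

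We use two standard facts about entropy. The first is that it is a Lipschitz function of the purification. A version with a good constant is in~\cite[Section~III]{HLW}.

\begin{lemma}\label{lem:lip}
For unit vectors $\ket{\phi},\ket{\phi'}$ of a finite dimensional system $XY$, we have $|S(X)_\phi-S(X)_{\phi'}|\le C\,\|\ket{\phi}-\ket{\phi'}\|$, where $C$ depends only on $\dim X$.
\end{lemma}
\begin{proof}
The ordered Schmidt coefficients of a vector are the singular values of its coefficient matrix, so by Weyl's inequality each changes by at most $\|\ket{\phi}-\ket{\phi'}\|$. The entropy is the sum of $-x^2\log x^2$ over these coefficients, and this function has bounded derivative on $[0,1]$.
\end{proof}

The second fact concerns mixtures. For states $\alpha,\beta$ and $0<t<1$,
\begin{align}\label{eq:mix}
    0\;\le\; S\big((1-t)\alpha+t\beta\big)-(1-t)S(\alpha)-tS(\beta)\;\le\; h_2(t),
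\end{align}
where $h_2$ is the binary entropy. The left inequality is strict if $\alpha\neq\beta$, and the right one is an equality if $\alpha$ and $\beta$ have orthogonal supports~\cite[Section~11.3]{NC}. If instead $\supp\beta\subseteq\supp\alpha$, the mixture has entropy $S(\alpha)+O(t)$, because entropy is smooth on the positive definite operators on $\supp\alpha$. The contrast between these two situations is the simplest instance of Siddhu's entropic singularity~\cite{Siddhu}.

From here on all systems are finite dimensional, and entropies are measured in bits. Asymptotic notation refers to $t\to0^+$ with everything else fixed. In particular, $t=o(h_2(t))$ and $h_2(t)=o(\sqrt t)$.

\section{Main result}
The dephased Bell pair with coherence $c$ is the two-qubit state
\begin{align}
    \rho_c=\frac12\big(\ketbra{00}{00}+\ketbra{11}{11}\big)+\frac c2\big(\ketbra{00}{11}+\ketbra{11}{00}\big).
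\end{align}
For $0<c<1$, its support is $\mathcal M=\operatorname{span}\{\ket{00},\ket{11}\}$.

\begin{theorem}\label{thm:main}
Let $0<c<1$ and let $D$ be a positive integer. Then $E_{D+1}(\rho_c)<E_D(\rho_c)$. In particular, $E_{\mathrm{sq}}(\rho_c)\le E_{3D+2}(\rho_c)<E_D(\rho_c)$.
\end{theorem}

\begin{proof}
Given any extension $\omega_{ABE}$ of $\rho_c$ with $\dim E=D$, we construct one with smaller CMI and at most one more conditioning dimension. A purification of $\omega_{ABE}$ has the form
\begin{align}\label{eq:pur}
    \ket{\omega}_{ABEF}=\frac{1}{\sqrt2}\big(\ket{00}_{AB}\ket{\psi_0}_{EF}+\ket{11}_{AB}\ket{\psi_1}_{EF}\big),
\end{align}
where $\ket{\psi_0},\ket{\psi_1}$ are unit vectors with $\braket{\psi_0}{\psi_1}=c$. For any vector of the form~\eqref{eq:pur} and $X\in\{E,F\}$,
\begin{align}\label{eq:marg}
    \omega_{AX}=\frac12\sum_{i=0}^1\ketbra{i}{i}_A\otimes(\psi_i)_X,
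    \qquad
    \omega_X=\frac12\sum_{i=0}^1(\psi_i)_X,
\end{align}
and $\omega_{BX}$ is given by the same formula as $\omega_{AX}$. Let $\mathcal E_i\subseteq E$ and $\mathcal F_i\subseteq F$ be the supports of the marginals $(\psi_i)_E$ and $(\psi_i)_F$.

\vspace{4mm}
\noindent
\textbf{Case 1 ($\mathcal E_0\cap\mathcal E_1\neq\{0\}$ or $\mathcal F_0\cap\mathcal F_1\neq\{0\}$):}
Suppose that $\ket{u}\in\mathcal E_0\cap\mathcal E_1$ is nonzero. By the Schmidt decomposition, there are $\ket{x_i}\in\mathcal F_i$ with $(\mathbb I_E\otimes\bra{x_i})\ket{\psi_i}=\ket{u}$ for $i=0,1$. Define the unit vector
\begin{align}
    \ket{v}_{ABF}\propto\ket{00}\ket{x_0}-\ket{11}\ket{x_1}.
\end{align}
Its partial inner product with $\ket{\omega}$ is proportional to $\ket{u}-\ket{u}=0$, so $\ket{v}$ is orthogonal to the support of $\omega_{ABF}$. On the other hand, since $\ket{x_i}\in\mathcal F_i$, equation~\eqref{eq:marg} shows that its marginals on $AF$, $BF$ and $F$ are supported within those of $\omega$.

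Adjoin a new basis vector $\ket{e}$ to $E$, and set
\begin{align}
    \ket{\omega^t}=\sqrt{1-t}\,\ket{\omega}+\sqrt t\,\ket{v}_{ABF}\ket{e}_E,
    \qquad\text{so that}\qquad
    \omega^t_{ABF}=(1-t)\,\omega_{ABF}+t\ketbra{v}{v}.
\end{align}
This mixing raises $S(ABF)$ by $h_2(t)+O(t)$, while $S(AF)$, $S(BF)$ and $S(F)$ change by $O(t)$. Hence
\begin{align}
    J(\omega^t)=I(A:B\mid F)_{\omega^t}=J(\omega)-h_2(t)+O(t).
\end{align}
It remains to restore the marginal on $AB$. On $\mathcal M$, the state $\rho_c$ is positive definite and $\omega^t_{AB}=\rho_c+O(t)$, so $T_t:=\rho_c^{1/2}(\omega^t_{AB})^{-1/2}=\mathbb I_{\mathcal M}+O(t)$. The vector $(T_t\otimes\mathbb I_{EF})\ket{\omega^t}$ has marginal exactly $\rho_c$, and it lies within $O(t)$ of $\ket{\omega^t}$. By Lemma~\ref{lem:lip}, its value of $I(A:B\mid E)$ is still $J(\omega)-h_2(t)+O(t)$, which is less than $J(\omega)$ for small $t$.

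If instead $\mathcal F_0\cap\mathcal F_1\neq\{0\}$, exchange the roles of $E$ and $F$, as~\eqref{eq:J} allows. The new basis vector is then added to $F$.

\vspace{4mm}
\noindent
\textbf{Case 2 ($\mathcal E_0\cap\mathcal E_1=\{0\}$ and $\mathcal F_0\cap\mathcal F_1=\{0\}$):}
The orthogonal projectors $K_E$ onto $\mathcal E_0^\perp$ and $K_F$ onto $\mathcal F_0^\perp$ are now injective on $\mathcal E_1$ and $\mathcal F_1$, respectively. As $\ket{\psi_1}\in\mathcal E_1\otimes\mathcal F_1$, we have $(K_E\otimes K_F)\ket{\psi_1}=a\ket{\chi}$ for a unit vector $\ket{\chi}$ and some $a>0$. Define $\ket{\omega^t}$ by replacing $\ket{\psi_0}$ in~\eqref{eq:pur} with the unit vector
\begin{align}
    \ket{\psi_0^t}=\sqrt{1-t}\,\ket{\psi_0}+\sqrt t\,\ket{\chi}.
\end{align}
Then $\omega^t_{AB}=\rho_{c_t}$, where $c_t=\braket{\psi_0^t}{\psi_1}=c\sqrt{1-t}+a\sqrt t$. The local supports of $\ket{\chi}$ and $\ket{\psi_0}$ are orthogonal on both $E$ and $F$, so $(\psi_0^t)_X=(1-t)(\psi_0)_X+t\chi_X$ for $X\in\{E,F\}$. By~\eqref{eq:marg}, the four marginals of $\omega^t$ that appear in the middle of~\eqref{eq:J} are therefore affine in $t\in[0,1]$, and~\eqref{eq:mix} gives
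\begin{align}\label{eq:cost}
    J(\omega^t)=J(\omega)+O(h_2(t)).
\end{align}

We remove the surplus coherence by dephasing. Let $\Delta(\sigma)=\frac12(\sigma+Z_A\sigma Z_A)$, where $Z$ is the Pauli matrix. For small $t$, the number $s=1-c/c_t=(a/c)\sqrt t+O(t)$ lies in $(0,1)$, and
\begin{align}
    \tilde\omega_{ABE}=(1-s)\,\omega^t_{ABE}+s\,\Delta(\omega^t_{ABE})
\end{align}
is an extension of $\rho_c$. By~\eqref{eq:marg}, it has the same marginals on $AE$, $BE$ and $E$ as $\omega^t$. Concavity of $S(ABE)$ thus gives
\begin{align}
    I(A:B\mid E)_{\tilde\omega}\le J(\omega^t)-s\left[S\big(\Delta(\omega^t_{ABE})\big)-S(\omega^t_{ABE})\right].
\end{align}
The bracket tends to $\delta:=S(\Delta(\omega_{ABE}))-S(\omega_{ABE})$. This is positive by strict concavity, because $c\neq0$ forces $Z_A\omega_{ABE}Z_A\neq\omega_{ABE}$. With~\eqref{eq:cost}, the new CMI is at most $J(\omega)-(a\delta/c)\sqrt t+o(\sqrt t)$, which is less than $J(\omega)$ for small $t$.

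\vspace{4mm}
Finally, the extensions of $\rho_c$ with $E=\mathbb C^D$ form a compact set, into which all extensions of lower dimension embed. The CMI is continuous, so we may choose $\omega$ with $J(\omega)=2E_D(\rho_c)$. In either case we obtain $E_{D+1}(\rho_c)<E_D(\rho_c)$. The last assertion follows from $3D+2\ge D+1$.
\end{proof}

Lemma~\ref{lem:lip} serves only to save one dimension. In Case~1 one can instead write $\rho_c=(1-r)\omega^t_{AB}+r\tau$, where $r=2t/(1-c)$ and $\tau$ is a state, and flag $\tau$ by a further new basis vector of $E$. This changes the CMI by $O(t)$ and gives $E_{D+2}(\rho_c)<E_D(\rho_c)$, which still implies the theorem of~\cite{AS}.

\section{Conclusion}
For a dephased Bell pair with coherence $0<c<1$, the sequence $E_D(\rho_c)$ decreases strictly at every step, so no finite dimensional extension attains the squashed entanglement. The proof compares three scales. When the local supports of the two branches intersect on either side, we gain $h_2(t)$ at a cost $O(t)$. Otherwise we gain a multiple of $\sqrt t$ at a cost $O(h_2(t))$. The argument does not determine the value of $E_{\text{sq}}(\rho_c)$ or the rate at which $E_D(\rho_c)$ approaches it.

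\section{Acknowledgements}
This note builds on the work of Ahmed and Smith, as described in Section~1. The simplified argument was found and written up by a language model.

\begin{thebibliography}{9}

\bibitem{CW}
M.~Christandl and A.~Winter, ``Squashed entanglement'': An additive entanglement measure, \textit{J. Math. Phys.} \textbf{45}, 829--840 (2004).

\bibitem{AF}
R.~Alicki and M.~Fannes, Continuity of quantum conditional information, \textit{J. Phys. A} \textbf{37}, L55--L57 (2004).

\bibitem{BCY}
F.~G.~S.~L.~Brand\~ao, M.~Christandl and J.~Yard, Faithful squashed entanglement, \textit{Commun. Math. Phys.} \textbf{306}, 805--830 (2011).

\bibitem{BG}
S.~Beigi and A.~Gohari, On dimension bounds for auxiliary quantum systems, \textit{IEEE Trans. Inf. Theory} \textbf{60}, 368--387 (2014).

\bibitem{AS}
R.~G.~Ahmed and G.~Smith, No cardinality bound for squashed entanglement, arXiv:2609.14031 (2026).

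\bibitem{WCDHW}
L.~H.~Wolff, M.~Christandl, B.~Durhuus, C.~Hirche and A.~Winter, Incompressible quantum information, arXiv:2611.28361 (2026).

\bibitem{HLW}
P.~Hayden, D.~W.~Leung and A.~Winter, Aspects of generic entanglement, \textit{Commun. Math. Phys.} \textbf{265}, 95--117 (2006).

\bibitem{NC}
M.~A.~Nielsen and I.~L.~Chuang, \textit{Quantum Computation and Quantum Information}, Cambridge University Press (2000).

\bibitem{Siddhu}
V.~Siddhu, Entropic singularities give rise to quantum transmission, \textit{Nat. Commun.} \textbf{12}, 5750 (2021).

\end{thebibliography}
\end{document}
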